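# The probability of simultaneous optimality in isotonic regression for Value-at-Risk and Expected Shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic regression for a mean or a quantile has a solution that is optimal under all consistent loss functions at once. For a functional paired with its Bayes risk, such a solution exists for some samples only, and we determine how likely this is. For (Value-at-Risk, Expected Shortfall) with strictly monotone regression curves, the probability is $\exp\{-(\Gamma+o(1))n^{1/3}(\log n)^{2/3}\}$. The constant $\Gamma$ is explicit and involves the exit exponent of Brownian motion from a wedge. For (mean, variance), such a solution exists only if the responses are already in increasing order.

## 1 Introduction

An isotonic regression problem is specified by data $(z_1,y_1),\dots,(z_n,y_n)$, a target functional, and a loss function that is consistent for this functional. For means and quantiles the last choice is immaterial, because one increasing fit minimizes all consistent losses (Barlow et al., 1972; Jordan et al., 2019). Such a fit is called *simultaneously optimal*.

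The variance and the expected shortfall $\mathrm{ES}_\alpha$ have no strictly consistent loss of their own. They are the Bayes risks of the mean and of the quantile $q_\alpha$ (Value-at-Risk), and can be elicited together with these (Fissler and Ziegel, 2016; Frongillo and Kash, 2021). Mühlemann and Ziegel (2021) studied isotonic regression for such pairs. They showed that a simultaneously optimal solution may fail to exist, and proposed a criterion for its existence. In their simulations the criterion is met less and less often as $n$ grows. To our knowledge, no bound on this probability has been proved.

In this article we ask at what rate simultaneous optimality disappears, and what the fit looks like when it survives. Consider the pair $(q_\alpha,\mathrm{ES}_\alpha)$, covariates spread uniformly over $[0,1]$, and smooth, strictly monotone regression curves. Theorem 3.5 states that
$$
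\lim_{n\to\infty}\frac{-\log \mathbb P(\text{a simultaneously optimal solution exists})}{n^{1/3}(\log n)^{2/3}}
=\frac12\int_0^1\left(\frac{\arccos\rho(z)}{\arccos(-\rho(z))}\,\frac{|\mathrm{ES}_\alpha'(z)|}{\tau(z)}\right)^{2/3}dz .
$$
Here $\tau(z)$ is the conditional standard deviation of $(q_\alpha(z)-Y)_+/\alpha$, and $\rho(z)$ is the conditional correlation of this variable with $\mathbb 1\{Y<q_\alpha(z)\}$. We also find the lengths of the flat pieces of the fitted expected shortfall, given that a simultaneously optimal solution exists.

The rate results from two competing costs. A jump of the fitted expected shortfall is a minimum of one random walk. Simultaneous optimality forces it to be almost a minimum of a second, correlated walk, and this costs a power of $n$ for each jump. Avoiding jumps over $m$ consecutive observations costs $\exp(-cm^3/n^2)$. The two costs balance when $m$ is of order $n^{2/3}(\log n)^{1/3}$.

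The pair (mean, variance) behaves differently: a simultaneously optimal solution exists if and only if $y_1\le\dots\le y_n$. We also show that the criterion in Proposition 3.9 of Mühlemann and Ziegel (2021) is not sufficient for either pair. For $(q_\alpha,\mathrm{ES}_\alpha)$, the probability that the criterion is met nevertheless obeys the limit above.

Each of the two costs has a counterpart in earlier work. Groeneboom (1989, 2011) obtained cubic exponential tails for the vertices of the concave majorant of Brownian motion with parabolic drift, and a central limit theorem for their number. Dai et al. (2020) bound the probability that a single isotonic fit jumps at a given index. Exit times from cones are treated by Bañuelos and Smits (1997) for Brownian motion and by Denisov and Wachtel (2015) for random walks. Our problem requires joint control of roughly $n^{1/3}$ jumps, for a walk whose increments depend on the quantile fit.

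Section 2 fixes notation and provides an estimate for random walks in a quadrant. Section 3 gives deterministic conditions for simultaneous optimality, followed by the main theorem and its proof. Section 4 evaluates the constant for Gaussian errors. Random covariates are treated in the Appendix.

## 2 Preliminaries

Let $z_1<\dots<z_n$, and write $(a,b]=\{a+1,\dots,b\}$. The pair $(q_\alpha,\mathrm{ES}_\alpha)$, with $\alpha\in(0,1)$, corresponds to the loss $L(x,y)=(x-y)_+/\alpha-x$. The pair (mean, variance) corresponds to $L(x,y)=(x-y)^2$. Put $s_i(x)=-L(x,y_i)$, and let $v_i$ be the left derivative of this concave function. For quantiles,
$$
s_i(x)=x-(x-y_i)_+/\alpha\le y_i,\qquad v_i(x)=1-\mathbb 1\{y_i<x\}/\alpha .
$$

As in Mühlemann and Ziegel (2021), the functional is fitted by an increasing vector $g$ and its Bayes risk by a decreasing vector. We write the latter as $-f$, so that $f$ is increasing. An index $k$ with $f_k<f_{k+1}$ is a *jump* of $f$, and a maximal interval of constancy is a *flat piece*.

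By Lemma 2.1 of that paper, the joint losses under consideration are the mixtures of two families of elementary losses. Thus $(g,f)$ is simultaneously optimal if and only if it maximizes both
$$
\sum_{i=1}^n\mathbb 1\{g_i\ge\eta\}\,v_i(\eta)\qquad\text{and}\qquad
\Phi_t(g,f)=\sum_{i=1}^n\mathbb 1\{f_i\ge t\}\,(s_i(g_i)-t)\tag{1}
$$
for all $\eta,t\in\mathbb R$, among all pairs of increasing vectors.

For an interval $I$, let $M(I)$ be the maximum of $\sum_{i\in I}s_i(g_i)$ over increasing $g$. We call a maximizer *optimal on $I$*. Note that $M$ is subadditive over adjacent intervals. Let $W_\eta(j)=\sum_{i\le j}v_i(\eta)$.

**Lemma 2.1.** *An increasing $g$ is optimal on $I=(a,b]$ if and only if, for every $\eta$, the index $\iota(\eta)=a+\#\{i\in I:g_i<\eta\}$ minimizes $W_\eta$ on $\{a,\dots,b\}$. Moreover, for $a\le k\le b$ and $x\in\mathbb R$,*
$$
M((a,b])-M((k,b])\ge\sum_{a<i\le k}s_i(x)-\int_{-\infty}^x\max_{k\le j\le b}\{W_\eta(k)-W_\eta(j)\}\,d\eta .\tag{2}
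$$

*Proof.* Integrating $v_i$ gives
$$
\sum_{i\in I}\{s_i(g_i)-s_i(x)\}=\int_x^\infty\{W_\eta(b)-W_\eta(\iota(\eta))\}\,d\eta+\int_{-\infty}^x\{W_\eta(a)-W_\eta(\iota(\eta))\}\,d\eta .
$$
There is an increasing $g$ for which $\iota(\eta)$ is a minimizer for every $\eta$ (Jordan et al., 2019, Lemma 3.4 and Proposition 3.5). The first claim follows, since the integrands are left-continuous. For (2), apply the identity to optimal fits on $(a,b]$ and on $(k,b]$. The first integral is at least as large for $(a,b]$ as for $(k,b]$, and the second integral for $(a,b]$ is nonnegative. ∎

In particular, the first condition in (1) says that $g$ is optimal on $(0,n]$.

Next we consider planar random walks. Inequalities between vectors, or between a vector and a number, are meant coordinatewise. Let $\Sigma$ be a $2\times2$ covariance matrix with correlation $\rho\in(0,1)$, and put
$$
p=\pi/\arccos(-\rho)\in(1,2).
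$$
Let $\mathbf B$ be a Brownian motion with covariance $\Sigma$, and let $T_\varepsilon$ be the first time at which $\mathbf B>-\varepsilon$ fails. Standardizing $\mathbf B$ turns the quadrant into a wedge of angle $\pi/p$. We use two known facts (Bañuelos and Smits, 1997; see also Denisov and Wachtel, 2015). As $t\to\infty$, we have $\mathbb P(T_1>t)\sim ct^{-p/2}$ with $c>0$. Further, the law of $\mathbf B(t)/\sqrt t$ given $T_1>t$ converges to a law with a positive density on the open quadrant.

**Lemma 2.2.** *Consider a triangular array with rows of $w\to\infty$ independent random vectors in $\mathbb R^2$. Suppose that, uniformly, their fourth moments are bounded, their means are $o(w^{-1/2})$, and their covariance matrices tend to $\Sigma$. Let $S(j)$ denote the partial sums.*

*(a) For fixed $b\ge0$, $\ \mathbb P(S(j)\ge-b\text{ for all }j\le w)\le w^{-p/2+o(1)}$.*

*(b) There is $c_*=c_*(\Sigma)>0$ such that for each large $R$ there is $C_R$ with*
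$$
\liminf\ \mathbb P\Big(-\frac{\sqrt w}{2R}<S(j)<C_R\sqrt w\ \text{ for all }j\le w,\quad S(w)>\sqrt w\Big)\ge c_*R^{-p}.
$$

*Proof.* (b) By scaling and the two facts above, $\mathbb P(T_{1/(2R)}>1,\ \mathbf B(1)>1)\ge2c_*R^{-p}$. Requiring also $\mathbf B<C_R$ on $[0,1]$ removes at most half of this probability if $C_R$ is large. The invariance principle gives the claim.

(a) Scaling gives $\mathbb P(T_\varepsilon>t)\le C\varepsilon^pt^{-p/2}$. Since $p<2$, optional stopping yields
$$
\mathbb E[1+|\mathbf B(1)|^2;\,T_\varepsilon>1]\le \mathbb P(T_\varepsilon>1)+\operatorname{tr}(\Sigma)\,\mathbb E(T_\varepsilon\wedge1)\le C\varepsilon^p.\tag{3}
$$
Fix an integer $R\ge2$. Cut the row into consecutive cells of lengths $l_j=\lceil\log w\rceil R^{2(j-1)}$. There is room for $(1+o(1))\log w/(2\log R)$ cells. Let $x_j$ be the position at the end of cell $j$, divided by $\sqrt{l_j}$. We claim that for large $w$,
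$$
\mathbb E\big[1+|x_{j+1}|^2;\ S\ge-b\text{ on cell }j+1\ \big|\ x_j\big]\le CR^{-p}(1+|x_j|^2),
$$
with $C$ independent of $R$.

If $|x_j|>R$, the left side is at most $C|x_j|^2/R^2$. If $|x_j|\le R$, the partial sums within the cell, divided by $\sqrt{l_{j+1}}$, must stay above $-(\lceil|x_j|\rceil+1)/R$. This threshold takes finitely many values, so the claim follows from (3), the invariance principle and uniform integrability. Iteration bounds the probability in (a) by $w^{-p/2+C/\log R+o(1)}$. Now let $R\to\infty$. ∎

## 3 Simultaneous optimality

### 3.1 General results

We call $(g,f)$ *stable* if $f$ is the isotonic least squares fit to $s_1(g_1),\dots,s_n(g_n)$, and $g$ is optimal on $(k,n]$ for $k=0$ and for every jump $k$ of $f$.

The *canonical pair* $(g^-,f^-)$ consists of the smallest $g$ that is optimal on $(0,n]$ and the corresponding least squares fit. By concavity, $g^-$ is automatically optimal on $(k,n]$ if it jumps at $k$. The criterion of Mühlemann and Ziegel (2021, Proposition 3.9) therefore says that the canonical pair is stable.

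**Lemma 3.1.** *Every simultaneously optimal pair is stable.*

*Proof.* For fixed $g$, the functions $-\Phi_t$ are, up to constants, the elementary losses for the mean with data $s_i(g_i)$. Hence $f$ is their least squares fit. If $k$ is zero or a jump and $t=f_{k+1}$, then $\Phi_t(g,f)=\sum_{i>k}(s_i(g_i)-t)$. Varying $g$ shows that it is optimal on $(k,n]$. ∎

The converse fails, because it may pay to change $g$ and $f$ together.

**Example 3.2.** Let $\alpha=1/2$ and $y=(0,0,0,-3,-1)$. The only optimal $g$ is $g\equiv0$. Its values $s_i(g_i)$ are $(0,0,0,-6,-2)$, so $f\equiv-8/5$. This is the only stable pair, and it has $\Phi_{-3/2}=0$. However, $g\equiv-1$ and $f=(-2,-2,-2,-2,-1)$ give $\Phi_{-3/2}=1/2$. Hence no simultaneously optimal solution exists.

**Proposition 3.3.** *For the pair (mean, variance), a simultaneously optimal solution exists if and only if $y_1\le\dots\le y_n$.*

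*Proof.* For sorted data, take $g=y$ and $f=0$. Otherwise let $k$ be the last index with $y_k>y_{k+1}$. Then $M((j,n])=0$ for $j\ge k$ and $M((j,n])<0$ for $j<k$. The maximum of $\Phi_t$ equals $\max_j\{M((j,n])-t(n-j)\}$. For negative $t$ close to zero, it is attained only at $j=k$.

A simultaneously optimal pair must therefore have $g_i=y_i$ for $i>k$, and so $g_k\le y_{k+1}<y_k$. Adding a small constant to $g_k,\dots,g_n$ then reduces the squared error. This contradicts optimality on $(0,n]$. ∎

Reversing the indices and the sign of $y$ gives the same statement for an increasing variance.

We will use the following sufficient condition. For an interval $B$, put $t_B=M(B)/|B|$.

**Lemma 3.4.** *Suppose that $(0,n]$ is partitioned into intervals $B=(a,b]$, called blocks, with the following properties. Some optimal fits on the blocks concatenate to an increasing vector, the numbers $t_B$ increase strictly from block to block, and each block satisfies*
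$$
M((k,b])\le(b-k)\,t_B,\qquad a\le k\le b.\tag{4}
$$
*Then the canonical pair is simultaneously optimal, and the blocks are the flat pieces of $f^-$.*

*Proof.* The first property gives $M((0,n])=\sum_BM(B)$, so $g^-$ is optimal on each block. Put $f=t_B$ on $B$. Then $\Phi_t(g^-,f)=\sum_i(f_i-t)_+$. For any pair $(\tilde g,\tilde f)$ with $\{\tilde f\ge t\}=(k,n]$, subadditivity and (4) give
$$
\Phi_t(\tilde g,\tilde f)\le M((k,n])-t(n-k)\le\sum_{i>k}(f_i-t)\le\Phi_t(g^-,f).
$$
Thus $(g^-,f)$ is simultaneously optimal, and $f=f^-$ by Lemma 3.1. ∎

### 3.2 The rate for Value-at-Risk and Expected Shortfall

From now on we consider $(q_\alpha,\mathrm{ES}_\alpha)$. The responses $Y_i\sim P_{z_i}$ are independent, and the design $0=z_0\le z_1<\dots<z_n\le1$ may depend on $n$. Let $q(z)$ be the $\alpha$-quantile of $P_z$, and let $e(z)=\mathbb E_z(Y\mid Y<q(z))=-\mathrm{ES}_\alpha(P_z)$. We make three assumptions.

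- **(A1)** $P_z$ has a density $\varphi_z(y)$ that is continuous on $[0,1]\times\mathbb R$, with $\varphi_z(q(z))>0$. Moreover, $\sup_z\mathbb E_z\exp(c|Y|)<\infty$ for some $c>0$.
- **(A2)** The functions $q$ and $e$ have continuous, strictly positive derivatives on $[0,1]$.
- **(A3)** Uniformly in $0\le i<j\le n$, we have $n(z_j-z_i)=j-i+o(j-i+\sqrt n)$.

For instance, (A3) holds for $z_i=i/n$. Let $\Sigma(z)$ be the covariance matrix under $P_z$ of $\mathbb 1\{Y<q(z)\}/\alpha$ and $(q(z)-Y)_+/\alpha$. Its second diagonal entry and its correlation are
$$
\tau^2=\frac{\operatorname{var}(Y\mid Y<q)+(1-\alpha)(q-e)^2}{\alpha},\qquad
\rho=\sqrt{\frac{1-\alpha}{\alpha}}\ \frac{q-e}{\tau}\in(0,1).
$$
Define the continuous positive functions of $z$
$$
p=\frac{\pi}{\arccos(-\rho)},\qquad\kappa=p-1,\qquad
\gamma=\frac12\Big(\frac{\kappa e'}{\tau}\Big)^{2/3},\qquad
\omega=2\Big(\frac{\kappa\tau^2}{e'^2}\Big)^{1/3}.
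$$
Finally, put
$$
\Gamma=\int_0^1\gamma(z)\,dz,\qquad r_n=n^{1/3}(\log n)^{2/3},\qquad m_n=n^{2/3}(\log n)^{1/3}.
$$

**Theorem 3.5.** *Assume (A1)–(A3). Let $\mathcal E_n$ be any one of the following events: a simultaneously optimal solution exists; the canonical pair is stable; some stable pair exists.*

*(a) We have $\mathbb P(\mathcal E_n)=\exp\{-(\Gamma+o(1))\,r_n\}$.*

*(b) Let $\zeta>0$. With conditional probability tending to one given $\mathcal E_n$, every stable pair $(g,f)$ has the following property. All but at most $\zeta n$ indices $i$ lie in a flat piece of $f$ whose length is between $(1-\zeta)\omega(z_i)m_n$ and $(1+\zeta)\omega(z_i)m_n$.*

The proof occupies the next two subsections. Write $q_i=q(z_i)$, $e_i=e(z_i)$, $\ell=\lceil n^{2/3}\rceil$, and
$$
\xi_i=v_i(q_i),\qquad X_i=s_i(q_i)-e_i .
$$
The vectors $(\xi_i,X_i)$ are independent and centered, with covariance $\Sigma(z_i)$ and uniformly exponential tails. The functions $s_i$ are uniformly Lipschitz. Throughout, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. We will repeatedly use the following consequences of the assumptions:
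$$
cx\le\mp\,\mathbb Ev_i(q_i\pm x)\le Cx\quad(0\le x\le1),\qquad
|q_j-q_i|+|e_j-e_i|\le C\,\frac{|j-i|+\sqrt n}{n}.
$$
Estimates from Lemma 2.2 hold uniformly in the location $z$, because $\Sigma$ is continuous and every sequence of locations has a convergent subsequence.

Let $\beta=e'^2/(24\tau^2)$. The cost of a flat piece of length $m=xm_n$ at location $z$ will turn out to be
$$
H(z,m)=\frac{\beta m^3}{n^2}+\frac{2\kappa}{3}\log n=\frac mn\,r_n\Big(\beta x^2+\frac{2\kappa}{3x}\Big).\tag{5}
$$
The last bracket has minimum $\gamma(z)$, attained only at $x=\omega(z)$.

### 3.3 The upper bound

For an interval $F$ with midpoint $i_F$, let $\Lambda_F(x)=\sum_{i\in F}(i-i_F)x_i$. Put $n_0=\lceil n^{3/4}\rceil$. We first show that a long flat piece forces a deviation of $\Lambda_F(X)$.

**Lemma 3.6.** *There is an event $\mathcal G_n$ with $\mathbb P(\mathcal G_n^c)\le\exp(-cn^{0.34})$ on which the following holds for every stable pair. All flat pieces of $f$ have length at most $Cn^{7/8}$. Uniformly over flat pieces $F\subseteq(n_0,n-n_0]$ with $|F|\ge\ell$, and over $i\in F$,*
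$$
-\Lambda_F(X)\ge(1-o(1))\,\frac{e'(z_i)|F|^3}{12n}.
$$

*Proof.* Let $d=n^{-1/5}$. Let $\mathcal G_n$ be the event that
$$
\Big|\sum_{i\in I}(U_i-\mathbb EU_i)\Big|\le n^{0.17}|I|^{1/2}+n^{0.34}
$$
for all intervals $I$ and for each of the sequences $U_i=X_i$, $|Y_i|$, $\xi_i$, $v_i(q_i\pm d)$, $v_i(q_i\pm2d)$. Bernstein's inequality gives the probability bound. We now work on $\mathcal G_n$.

We have $|g_i-q_i|\le2d$ for $n_0\le i\le n-n_0$. Indeed, suppose that $g_i\ge\eta=q_i+2d$. Then $\iota(\eta)<i$, and by Lemma 2.1 the sum of $v_j(\eta)$ over $I=(\iota(\eta),i+n_0]$ is nonnegative. But $\eta\ge q_j+d$ on $I$ and $|I|\ge n_0$, so this sum is at most $-cd|I|+n^{0.17}|I|^{1/2}+n^{0.34}<0$. The lower bound is symmetric.

Put $\Delta_i=s_i(g_i)-s_i(q_i)$. On the same range of indices, concavity gives
$$
|\Delta_i-\xi_i(g_i-q_i)|\le2d\,\{v_i(q_i-2d)-v_i(q_i+2d)\}.
$$
On a subinterval $I$ of length at most $\ell$, the total variation of $g-q$ is at most $Cd$. Summation by parts therefore yields
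$$
\Big|\sum_{i\in I}\Delta_i\Big|\le Cd\,n^{0.17}\ell^{1/2}+Cd^2\ell\le n^{0.31}.\tag{6}
$$
On $I=(0,n_0]$, compare $g$ with the constant $g_{n_0}$. Optimality gives
$$
\sum_{i\in I}(Y_i-s_i(g_i))\le\sum_{i\in I}(Y_i-s_i(g_{n_0}))\le Cn_0.
$$
The terms on the left are nonnegative, so $\sum_I|\Delta_i|\le Cn_0$. The same holds on $(n-n_0,n]$.

On a flat piece $F$ with value $t$, the partial sums of $s_i(g_i)-t$ are nonnegative and end at zero. Summation by parts gives
$$
\Lambda_F(e)+\Lambda_F(X)+\Lambda_F(\Delta)\le0 .
$$
Let $|F|\ge\ell$. The first term equals $|F|^{-1}\sum_{i<j}(j-i)(e_j-e_i)$, with $i,j\in F$, and is at least $c|F|^3/n$. The other two terms are $O(|F|n^{3/4})$. Hence $|F|\le Cn^{7/8}$, and consequently $\Lambda_F(e)=(1+o(1))e'(z_i)|F|^3/(12n)$. If $F\subseteq(n_0,n-n_0]$, then (6) gives $|\Lambda_F(\Delta)|\le C|F|^2n^{0.31}/\ell=o(|F|^3/n)$. ∎

Fix $\delta\in(0,0.01)$ and put $w=\lfloor n^{2/3-\delta}\rfloor$. The next lemma splits the cost of a jump between its two sides.

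**Lemma 3.7.** *For $n_0\le k\le n-n_0$ there are random variables $\psi_k^-,\psi_k^+\in[n^{-2},2n^2]$, depending only on the responses in $(k-w,k]$ and $(k,k+w]$ respectively, such that*
$$
\mathbb E\psi_k^\pm\le n^{-p(z_k)/3+4\delta}.
$$
*Almost surely, $\psi_k^-\psi_k^+\ge1$ whenever $k$ is a jump of $f$ for some stable pair $(g,f)$.*

*Proof.* Let $k$ be such a jump, and put $x=g_{k+1}$ and $t=f_{k+1}$. Since $g$ is optimal on $(k,n]$, the index $k$ minimizes $W_x$ on $\{k,\dots,n\}$. Since $g$ is optimal on $(0,n]$, the index $k'=\#\{i:g_i\le x\}>k$ minimizes the right limit $W_{x+}$ on $\{0,\dots,n\}$. The responses are almost surely distinct, so $W_{x+}\le W_x\le W_{x+}+1/\alpha$. Thus $W_x(k)\le W_x(k')\le W_x(j)+1/\alpha$ for all $j$.

In addition, $k$ minimizes $j\mapsto\sum_{i\le j}(s_i(g_i)-t)$, because $f$ is a least squares fit. Altogether, for $j<k<j'$,
$$
\sum_{k<i\le j'}\big(v_i(x),\,s_i(g_i)-t\big)\ge(0,0),\qquad
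\sum_{j<i\le k}\big(v_i(x),\,s_i(g_i)-t\big)\le(1/\alpha,\,0).\tag{7}
$$

Let $d=n^{-1/3+\delta}$. Call either of the two windows *typical* if each of its subintervals $I$ with $|I|\ge w/3$ satisfies
$$
\sum_Iv_i(q_k+d)<0,\qquad\sum_Iv_i(q_k-d)>1/\alpha,\qquad\Big|\sum_IX_i\Big|\le d|I|.
$$
Both $q$ and $e$ vary by $o(d)$ on the windows, and $d^2w\sim n^\delta$. By Bernstein's inequality, a window is atypical with probability at most $\exp(-cn^\delta)$.

Suppose that both windows are typical. Then (7) gives $|x-q_k|<d$. If $g_i\ge\eta=q_k+d$ for some $i\le k+w/2$, then $k<\iota(\eta)<i$. The sum of $v_j(\eta)$ over $(\iota(\eta),k+w]$ would then be nonnegative, contradicting typicality. Likewise, $g_i\ge q_k-d$ for $i>k-w/2$.

Hence $|s_i(g_i)-X_i-e_k|\le Cd$ for $k-w/2<i\le k+w/2$. Applying (7) to intervals of length $\lfloor w/2\rfloor$ gives $|t-e_k|\le Cd$. It now follows from (7) that, for a fixed constant $C$, the two walks
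$$
\sum_{k<i\le k+u}\big(v_i(q_k-d),\,X_i+Cd\big),\qquad
\sum_{k-u<i\le k}\big(-v_i(q_k+d),\,-X_i+Cd\big)
$$
stay at or above $-1/\alpha$ for $u\le w'=\lfloor n^{2/3-3\delta}\rfloor$.

Call these two events $\mathcal A^+$ and $\mathcal A^-$. They no longer involve the fit. The increments have means $O(d)=o(w'^{-1/2})$, so Lemma 2.2(a) gives $\mathbb P(\mathcal A^\pm)\le n^{-p(z_k)/3+3\delta}$. The variables
$$
\psi_k^\pm=\mathbb 1_{\mathcal A^\pm}+n^{-2}+n^2\,\mathbb 1\{\text{the corresponding window is atypical}\}
$$
have the required properties. ∎

**Proposition 3.8.** *A stable pair exists with probability at most $\exp\{-(\Gamma-o(1))r_n\}$. For each $\zeta>0$ there is $c_\zeta>0$ such that a stable pair violating the property in Theorem 3.5(b) exists with probability at most $\exp\{-(\Gamma+c_\zeta)r_n\}$.*

*Proof.* Consider a stable pair on $\mathcal G_n$. Let $k_0$ be the first jump of $f$ that is at least $n_0$, and let $k_j$ be the first jump that is at least $k_{j-1}+\ell$. Stop at the last $k_K\le n-n_0$. By Lemma 3.6, the numbers $k_0$, $k_j-k_{j-1}$ and $n-k_K$ are at most $n^{0.9}$. Each gap $J=(k,k+m]$ between consecutive selected jumps ends in a flat piece
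$$
F=(a,k+m],\qquad k\le a<k+\ell.\tag{8}
$$

Now let $J=(k,k+m]$ be deterministic with $\ell\le m\le n^{0.9}$, and evaluate $e',\tau,\beta,p$ at $z_k$. If $m<\ell/\delta$, let $\mathcal B_J$ be the sure event. Otherwise let $\mathcal B_J$ be the event that $-\Lambda_F(X)\ge(1-4\delta)e'm^3/(12n)$ for some $F$ of the form (8). The variable $Z_J=\psi_k^+\mathbb 1_{\mathcal B_J}\psi_{k+m}^-$ depends only on the responses in $J$. We claim that
$$
\mathbb EZ_J\le n^{-2p/3+10\delta}\exp\{-(1-11\delta)\beta m^3/n^2\}.\tag{9}
$$

For $m<\ell/\delta$ this follows from Lemma 3.7, as $m^3/n^2$ is bounded. Otherwise, associate with $F$ the interval $F'=(a',k+m-w]$, where $a'$ is the first of $k+w,k+2w,\dots$ that exceeds $a$. There are at most $2n^\delta$ such intervals, and they avoid the windows of $\psi_k^+$ and $\psi_{k+m}^-$.

The coefficients of $\Lambda_F-\Lambda_{F'}$ are bounded by $m$, and their squares sum to at most $3wm^2$. By Bernstein's inequality, the probability that $|\Lambda_F(X)-\Lambda_{F'}(X)|>\delta e'm^3/(12n)$ for some $F$ is at most
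$$
2\ell\exp\Big(-c\delta^2\min\Big\{\frac{m^4}{n^2w},\frac{m^2}{n}\Big\}\Big)\le2\ell\exp(-c\delta^2n^\delta m^3/n^2).
$$
Since $Z_J\le4n^4$, this event makes a negligible contribution to (9). Outside it, $\mathcal B_J$ implies that $-\Lambda_{F'}(X)\ge(1-5\delta)e'm^3/(12n)$ for some $F'$.

Take $\lambda=e'/(\tau^2n)$. As $\lambda m\to0$, we have $\log\mathbb E\exp\{-\lambda\Lambda_{F'}(X)\}\le(1+o(1))\beta m^3/n^2$. For each $F'$, Markov's inequality thus bounds the probability of the last deviation by $\exp\{-(1-11\delta)\beta m^3/n^2\}$. Independence and Lemma 3.7 prove (9).

By (5) and (9), there are constants $c,C$ independent of $\delta$ such that
$$
\mathbb EZ_J\le\nu(m)\exp\{-(1-C\delta)H(z_k,m)\},\qquad \nu(m)=n^{-2/3-\delta}\exp(-c\delta m^3/n^2).
$$
Here $\sum_m\nu(m)\le1/2$ for large $n$. Uniformly over the possible sequences $k_0<\dots<k_K$,
$$
\sum_jH(z_{k_{j-1}},k_j-k_{j-1})\ge r_n\sum_j\gamma(z_{k_{j-1}})\frac{k_j-k_{j-1}}n=(\Gamma+o(1))r_n.\tag{10}
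$$

For the sequence selected from a stable pair, Lemmas 3.6 and 3.7 give $\prod_JZ_J\ge\psi^+_{k_0}\psi^-_{k_K}\ge n^{-4}$. For a fixed sequence the factors $Z_J$ are independent. We apply Markov's inequality and sum over $k_0$, $K$ and the gap lengths. This bounds the probability that a stable pair exists by
$$
\mathbb P(\mathcal G_n^c)+2n^5\exp\{-(1-C\delta)(\Gamma+o(1))r_n\}.
$$
The first statement follows, since $\delta$ is arbitrarily small.

Suppose now that the pair violates the property in Theorem 3.5(b). Since $\ell=o(m_n)$, it follows from (8) that the gaps with $|m/(\omega(z_k)m_n)-1|>\zeta/2$ have total length at least $\zeta n/2$. On these gaps the bracket in (5) exceeds $\gamma(z_k)$ by a positive constant depending on $\zeta$. For such sequences, (10) therefore holds with a constant larger than $\Gamma$. Choosing $\delta$ small proves the second statement. ∎

### 3.4 The lower bound

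We construct samples that satisfy the conditions of Lemma 3.4. Condition (4) involves refitting the quantile on every final segment of a block, so we first bound the gain from refitting. Put
$$
G(I)=M(I)-\sum_{i\in I}s_i(q_i).
$$
This quantity is nonnegative and subadditive. For $x\ge0$, let $N_I(x)$ be the largest of the sums $\sum_{I'}v_i(q_i+x)$ and $-\sum_{I'}v_i(q_i-x)$ over all, possibly empty, subintervals $I'\subseteq I$. It is decreasing in $x$. Call $I$ *regular* if
$$
N_I(0)\le|I|^{0.51}\qquad\text{and}\qquad\int_0^\infty N_I(x)\,dx\le|I|^{0.3}.
$$

**Lemma 3.9.** *An interval $I$ of length $l$ is regular with probability at least $1-C\exp(-l^{0.005})$. If $I$ is regular and $l=O(m_n)$, then $G(I')\le3l^{0.3}$ for all subintervals $I'\subseteq I$.*

*Proof.* Let $x\le1$ and $y>0$. By Hoeffding's inequality, a sum with $u$ terms in the definition of $N_I(x)$ exceeds $y$ with probability at most $\exp\{-c(y+cxu)^2/u\}$. Hence, with the stated probability,
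$$
N_I(0)\le l^{0.51},\qquad N_I(l^{-0.25})\le l^{0.26},\qquad\max_{i\in I}|Y_i-q_i|\le l^{0.01}.
$$
The last bound gives $N_I(x)=0$ for $x>l^{0.01}$. The integral is then at most $l^{0.26}+l^{0.27}$, which suffices for large $l$.

For $g$ optimal on $I'$,
$$
G(I')=\int\sum_{i\in I'}\big(\mathbb 1\{g_i\ge\eta\}-\mathbb 1\{q_i\ge\eta\}\big)v_i(\eta)\,d\eta .
$$
The difference of indicators is plus or minus the indicator of an interval. The integrand is therefore at most $N_I(x)$, where $x$ is the distance from $\eta$ to $[\min_Iq_i,\max_Iq_i]$. Thus $G(I')\le Cl^{0.51}m_n/n+2l^{0.3}\le3l^{0.3}$. ∎

Call a block $B=(a,b]$ *good* if it satisfies (4), if $e_a<t_B<e_b$, and if some optimal fit on $B$ takes its values in $[q_a,q_b]$. This event depends only on the responses in $B$. Any partition into good blocks satisfies the conditions of Lemma 3.4.

**Lemma 3.10.** *Uniformly over blocks $B=(a,b]$ whose length $m$ satisfies $c\le m/m_n\le C$,*
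$$
\mathbb P(B\text{ is good})\ge n^{-2p(z_a)/3-o(1)}\exp\{-\beta(z_a)m^3/n^2\}.
$$

*Proof.* We may assume that $z_a\to z$, and we evaluate $p,\beta,\tau,e',\Sigma$ at $z$. Fix $\delta>0$ and put $h=m/n$. Then $mh^2$ is of order $\log n$, and $q$ and $e$ vary by $O(h)$ on $B$. Each of $1/h$, $\sqrt m$ and $n^{1/4}$ is $o(mh)$.

We choose a large integer $R$, then a large $A$, and then a small $\varepsilon<1/4$. Constants $c,C$ depend on none of these, and constants $c_R,C_R$ depend only on $R$.

**Step 1: the two ends.** Let
$$
u_0=\lfloor\sqrt{\log n}\rfloor,\qquad l_1=u_0^2,\qquad l_{j+1}=\min\{R^2l_j,\lfloor(Ah)^{-2}\rfloor\}.
$$
Let $J$ be the first index with $u_*:=u_0+l_1+\dots+l_J\ge\varepsilon m$. Then $u_*\sim\varepsilon m$ and
$$
J\le\frac{\log n}{3\log R}+C\varepsilon A^2\log n+2 .
$$
The *left end* of $B$ consists of its first $u_*$ indices. We cut it into an initial segment of length $u_0$, followed by cells of lengths $l_1,\dots,l_J$. The *right end* is its mirror image. For $u\le u_*$, consider the walks
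$$
S^L(u)=\sum_{a<i\le a+u}(\xi_i,X_i),\qquad S^R(u)=-\sum_{b-u<i\le b}(\xi_i,X_i),
$$
where in $S^R$ we replace $X_i$ by $Y_i-e_i$ for $i>b-u_0$. Subscripts will denote coordinates. We impose two conditions.

1. For the first $u_0$ indices of $B$, $q_i\le Y_i\le C_1$. For the last $u_0$ indices, $-C_1\le Y_i\le e_i-c_1$.
2. Every cell is regular, and the increments of the walk on it satisfy the event in Lemma 2.2(b).

For small $c_1$ and large $C_1$, each requirement in condition 1 has probability at least $c$, and it makes both coordinates of the increment lie in $[c_1,C]$. Each cell satisfies condition 2 with probability at least $c_*R^{-p}/2$. By independence, both conditions hold with probability at least
$$
c^{2u_0}(c_*R^{-p}/2)^{2J}\ge n^{-2p/3-\delta},\tag{11}
$$
provided that $R$ is large and $\varepsilon A^2$ is small in terms of $R$.

Take $R\ge1/c_1$, and write $S$ for either walk. Within a cell, $S$ falls by at most half of its position at the start of the cell. If step $u$ belongs to cell $j$, it follows that
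$$
c_R\sigma_j\le S(u)\le C_R\sigma_j,\qquad\text{where }\sigma_j=\sum_{i\le j}\sqrt{l_i}.
$$
We have $\sigma_j\ge(\sum_{i\le j}l_i)^{1/2}$ and $\sigma_j\ge Ah\sum_{i\le j}l_i$. Also $\sigma_J\le2A\varepsilon mh$, and $\sigma_j\le2\sqrt{l_j}$ as long as the lengths grow geometrically. With $\bar u=\max(u,u_0^2)$, we obtain
$$
\begin{aligned}
&S(u)\ge c_1u&&(u\le u_0),\\
&c_R(\sqrt{\bar u}+Ahu)\le S(u)\le C_RA\varepsilon mh&&(u_0<u\le u_*),\\
&S(u)\le C_R\sqrt{\bar u}&&(u\le n^{0.6}).
\end{aligned}\tag{12}
$$
Since $l_i\ge u_0^2\to\infty$, we also have, uniformly in $j$,
$$
\sum_{i\le j}l_i^{0.3}=o(\sigma_j).\tag{13}
$$

**Step 2: the middle.** Let $I_0=(a+u_*,b-u_*]$, with midpoint $i_0$, and let $\bar e=(e_a+e_b)/2$. Define a measure $\mathbb Q$ by tilting the law of each $Y_i$, $i\in I_0$, by $\exp(\lambda_iX_i)$, where $\lambda_i=-e'\,(i-i_0)/(\tau^2n)$. Since $\lambda_i=O(h)$ and $e_i-\bar e=e'\,(i-i_0)/n+o(h)$,
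$$
\mathbb E_{\mathbb Q}\,s_i(q_i)=\bar e+o(h),\qquad\mathbb E_{\mathbb Q}\,\xi_i=\lambda_i\Sigma_{12}+o(h).
$$
Here $\Sigma_{12}>0$. Sums of $\lambda_i$ over initial segments of $I_0$ are nonnegative, and sums over final segments are nonpositive. By the inequalities of Kolmogorov and Chebyshev, the following hold on $I_0$ with $\mathbb Q$-probability tending to one, for suitable deterministic $o(\cdot)$ terms.

3. All sums of $s_i(q_i)-\bar e$ over subintervals are $o(mh)$.
4. Sums of $\xi_i$ over initial segments are at least $-o(mh)$, and sums over final segments are at most $o(mh)$.
5. At least $cmh$ indices satisfy $q_a\le Y_i<q_i$, and at least $cmh$ satisfy $q_i\le Y_i<q_b$.

Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\mathbb P)$ has variance $O(\log n)$ and mean
$$
(1+o(1))\sum_{i\in I_0}\lambda_i^2\tau^2/2\le\beta m^3/n^2+o(\log n).
$$
Hence conditions 3–5 have $\mathbb P$-probability at least $n^{-o(1)}\exp(-\beta m^3/n^2)$. This bound is polynomial in $n$, so by Lemma 3.9 it persists if we also require $I_0$ to be regular.

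The middle is independent of the ends. In view of (11), it remains to show that the imposed conditions make $B$ good. Note first that Lemma 3.9 and subadditivity give
$$
G(I)\le Cu_0+C(J+1)m^{0.3}\le n^{1/4}\qquad\text{for all intervals }I\subseteq B.\tag{14}
$$

**Step 3: the bounds on $t=t_B$.** Let $D^L$ be the sum of $s_i(q_i)-\bar e$ over the left end, and let $-D^R$ be the same sum over the right end. These differ from $S_2^L(u_*)$ and $-S_2^R(u_*)$ by at most $C\varepsilon mh$. For large $A$, (12) shows that $D^L$ and $D^R$ lie in $[\varepsilon mh,\,C_RA\varepsilon mh]$. By condition 3 and (14),
$$
m(t-\bar e)=D^L-D^R+o(mh).\tag{15}
$$
Since $e_b-e_a\sim e'h$, we get $e_a<t<e_b$ for small $\varepsilon$. In particular, $|e_i-t|\le Ch$ on $B$.

**Step 4: the range of the fit.** For $0\le u\le m$, let $V(u)$ be the sum over $(a,a+u]$ of the sequence that equals $v_i(q_a)$ on $I_0$ and $\xi_i$ on the two ends. On the left end, $V=S_1^L$. Note that
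$$
v_i(q_a)=\xi_i+\mathbb 1\{q_a\le Y_i<q_i\}/\alpha.
$$
In the middle, $V\ge c_RA\varepsilon mh-o(mh)$ by condition 4. On the right end, $V\ge cmh-C_RA\varepsilon mh-o(mh)$ by conditions 4 and 5. For small $\varepsilon$, these bounds and (12) give
$$
V(u)=u\quad(u\le u_0),\qquad V(u)\ge c_R\sqrt{\bar u}\quad(u_0<u\le m).\tag{16}
$$
Hence $\sum_{a<i\le j}v_i(\eta)\ge0$ for all $j\in B$ and $\eta\le q_a$. Symmetrically, $\sum_{j<i\le b}v_i(\eta)\le0$ for $a\le j\le b$ and $\eta\ge q_b$. By Lemma 2.1, an optimal fit on $B$ remains optimal when it is truncated to $[q_a,q_b]$.

**Step 5: inequality (4).** We distinguish four cases for $k$, and take $A$ large in terms of $R$.

*Case 1: $a+u_*\le k\le b-u_*$.* Put $\theta=(b-k)/m$. By condition 3, (14) and (15),
$$
M((k,b])-(b-k)t=-(1-\theta)D^R-\theta D^L+o(mh)<0 .
$$

*Case 2: $u=b-k\le u_*$.* Use $s_i\le Y_i$ on the last $u_0$ indices, and use Lemma 3.9 and (13) on the cells. Together with (12), this gives
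$$
M((k,b])-ut\le Chu-(1-o(1))S_2^R(u)\le0 .
$$

In the remaining cases $u=k-a\le u_*$, and (4) is equivalent to $M(B)-M((k,b])\ge ut$.

*Case 3: $u>n^{0.6}$.* By $G(B)\ge0$, (14) and (12),
$$
M(B)-M((k,b])-ut\ge S_2^L(u)-Chu-n^{1/4}\ge0 .
$$

*Case 4: $u\le n^{0.6}$.* Inequality (2) with $x=q_a$ gives
$$
M(B)-M((k,b])-ut\ge S_2^L(u)-Chu-\int_0^\infty\max_{k\le j\le b}\Big\{-\sum_{k<i\le j}v_i(q_a-x)\Big\}dx.\tag{17}
$$
The expression in braces is at most $V(u)-V(j-a)$. If $u\le\min(c_R,1)u_0$, this is nonpositive by (16). The integral then vanishes, and the right side of (17) is nonnegative by (12).

For larger $u$, (12) and (16) show that the expression in braces can be positive only if $j-a\le C_R\bar u$. The first $u_0$ indices contribute negatively to it. It is therefore at most $\sum_IN_I(x)$, where $I$ runs over the cells that meet $(a,a+C_R\bar u]$. These cells grow geometrically and have length at most $C_R\bar u$. By regularity and (13), the integral in (17) is $o(\sqrt{\bar u})$. Since $S_2^L(u)-Chu\ge c_R\sqrt{\bar u}$ by (12), the right side of (17) is again nonnegative.

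Thus $B$ is good. As $\delta$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 3.5.* Let $K=\lfloor(n/m_n)\int_0^1dz/\omega(z)\rfloor$. Divide $[0,1]$ into $K$ intervals of equal mass under $dz/\omega(z)$. Multiply the endpoints by $n$ and round them, to obtain $0=b_0<\dots<b_K=n$.

Consider the $\ell^{K-1}$ partitions of $(0,n]$ whose inner endpoints satisfy $b_j\le k_j<b_j+\ell$. Since $\ell=o(m_n)$, every block $(a,b]$ has length $(1+o(1))\omega(z_a)m_n$. If all blocks of one partition are good, then by Lemma 3.4 the canonical pair is simultaneously optimal. By Lemma 3.1, all three events of the theorem then occur. The blocks are the flat pieces of $f^-$, so different partitions give disjoint events.

We now use independence of the blocks and Lemma 3.10. Since $\ell n^{-2p/3}\ge n^{-2\kappa/3}$ and $K\log n=O(r_n)$, we obtain from (5)
$$
\mathbb P(\mathcal E_n)\ge\frac1\ell\exp\Big\{-\sum_{j=1}^KH(z_{b_{j-1}},b_j-b_{j-1})-o(K\log n)\Big\}=\exp\{-(\Gamma+o(1))r_n\}.
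$$
Each of the three events implies that a stable pair exists. The first statement of Proposition 3.8 therefore gives (a). Dividing the bound in its second statement by $\mathbb P(\mathcal E_n)$ gives (b). ∎

## 4 Gaussian errors

Let $Y=\mu(z)+\sigma\epsilon$, where $\epsilon$ is standard normal and $\mu$ has a continuous positive derivative. Then (A1) and (A2) hold, $e'=\mu'$, and
$$
\Gamma=c_\alpha\,\sigma^{-2/3}\int_0^1\mu'(z)^{2/3}dz,\qquad c_\alpha=\frac12\Big(\frac{\kappa}{\tau/\sigma}\Big)^{2/3}.
$$
The moments of the truncated normal distribution give the following rounded values.

| $\alpha$ | $\rho$ | $\kappa$ | $\tau/\sigma$ | $c_\alpha$ |
|---|---|---|---|---|
| 0.1 | 0.74 | 0.31 | 1.93 | 0.148 |
| 0.5 | 0.68 | 0.35 | 1.17 | 0.225 |
| 0.9 | 0.48 | 0.51 | 1.02 | 0.317 |

Mühlemann and Ziegel (2021, Table 1) simulate this model with linear $\mu$, uniform random covariates and $n\le1000$. They apply their criterion, so their frequencies estimate the probability that the canonical pair is stable. Theorem 3.5 is a limit on the logarithmic scale, and it is not an accurate approximation at these sample sizes. It does agree with their finding that the event is rarer at higher levels $\alpha$.

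They also expect, and largely observe, that more noise makes the event rarer. This effect must reverse for large $n$. Since $\Gamma$ is proportional to $\sigma^{-2/3}$, the noisier of two such models is eventually the more likely to admit a simultaneously optimal solution.

For (mean, variance), Proposition 3.3 gives a much smaller probability. The Gaussian densities above have a common integrable bound, so the responses are sorted with probability at most $C^n/n!$. The frequencies in Table 2 of Mühlemann and Ziegel (2021) refer to the weaker property of stability.

## Appendix A Generalization to random covariates

**Proposition A.1.** *Assume (A1) and (A2). Let $z_1<\dots<z_n$ be the order statistics of an independent sample from a continuous, strictly positive density $\chi$ on $[0,1]$. Then Theorem 3.5 holds with $\Gamma$ replaced by $\int_0^1\gamma(z)\chi(z)^{1/3}dz$ and $\omega$ replaced by $\omega\chi^{2/3}$.*

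*Proof.* The fits depend on the covariates only through their order. The probability integral transform makes the covariates uniform and replaces $e'$ by $e'/\chi$, which gives the stated constants. We may therefore assume that $\chi=1$.

By Bernstein's inequality for binomial variables, with probability at least $1-\exp(-cn^{0.4})$,
$$
|n(z_j-z_i)-(j-i)|\le n^{-0.05}(j-i+\sqrt n)\qquad\text{for all }0\le i<j\le n .
$$
Every sequence of designs with this property satisfies (A3). Taking the worst such design for each $n$ shows that Proposition 3.8 and the lower bound of Section 3.4 hold uniformly over them. We integrate these bounds over the design. The remaining designs are negligible, since $r_n=o(n^{0.4})$. ∎
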